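# Finite-field pooling for community state inference: the exact sample complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $K$-sparse vector $\mathbf x\in\mathbb F_q^N$ is to be recovered from $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A$ has $M$ independent binary rows of weight $d$. Put $\lambda=Kd/N$, and let $h_q(\lambda)$ be the entropy of a sum of a Poisson$(\lambda)$ number of uniform nonzero field elements. We prove that the optimal error probability drops from one to zero at
$$M^\star=K\max\Big\{\frac{\ln(qN/K)}{h_q(\lambda)},\ \frac{\ln K}{\lambda}\Big\}.$$
For $N^{\Omega(1)}\le K=o(N)$, this holds for every field size and every $d\le N/2$. It also holds throughout the regime $K\to\infty$, $K/N\to0$, $\ln q=o(K)$, provided that $d$ is at least a constant multiple of $d^*=(N/2K)\ln q$. This replaces a recent order-level estimate of Seong at $d^*$ by an exact constant, and it supplies a coverage term missing from that estimate. In the second regime, the first term of $M^\star$ is the exact optimum over all matrices of row weight $d$. For fixed $q$ and $\lambda$, that optimum is approached with polynomial-time decoding.

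**Keywords:** community state inference; finite fields; compressive sensing; sharp thresholds; MAP decoding

**Mathematics Subject Classification:** 60B20, 94A15, 94B05

## 1. Introduction

### 1.1. Background and motivation

When few members of a known community are in an atypical state, all states can be identified from a small number of pooled observations. Large pools are often expensive to form. It is therefore useful to know exactly how many observations a given pool size requires.

### 1.2. Algebraic pooling over finite fields

We use the model of Seong [1]. States lie in $\mathbb F_q$, and an observation is the sum of the states of $d$ randomly chosen members. All coefficients are $0$ or $1$, however large $q$ is. Consequently, the pooled sum of a fixed error vector need not be close to uniform. If the nonzero entries of that vector are equal and the characteristic is two, the sum takes only two values.

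### 1.3. Research gap

Theorem 6.4 of [1] compares lower- and upper-bound expressions at the row weight $d^*$. It reports the order $K\log_q(N/K)$, with a ratio that tends to $2$ as $q\to\infty$. The upper bound assumes that pooled sums are conditionally uniform [1, Assumption 5.2], and it retains only error vectors of weight $2K$. Three questions remain.

(Q1) What is the exact threshold, without a uniformity assumption?

(Q2) At which row weight does the threshold stop improving?

(Q3) Can other matrices with the same row weight do better, and can they be decoded efficiently?

### 1.4. Problem statement

We call $M_0$ a *sharp threshold* if, for every fixed $\varepsilon>0$, the optimal error probability tends to $0$ when $M\ge(1+\varepsilon)M_0$ and to $1$ when $M\le(1-\varepsilon)M_0$. We seek this threshold both for independent rows and for the best matrix of row weight $d$.

### 1.5. Contributions

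(C1) *Strong converse (Theorem 4.3).* Below the first term of $M^\star$, every matrix of row weight at most $d$ fails with probability tending to one. Independent rows also fail below the second term.

(C2) *Matching achievability (Theorem 5.7).* With independent rows, maximum a posteriori (MAP) decoding succeeds above $M^\star$.

(C3) *Optimal matrices (Theorem 5.9).* When $d=\Omega(d^*)$ and $\ln q=o(K)$, a small fraction of structured rows removes the second term. For fixed $q$ and $\lambda$, the same number of observations suffices in polynomial time.

(C4) *Saturation and exact match (Proposition 6.1, Theorem 6.2).* We determine when sparse pools perform as well as dense ones, and we close the gap at $d^*$ in the whole regime of [1].

### 1.6. Scope and limitations

The results are asymptotic, and the observations are noiseless and non-adaptive. We do not treat the case in which both $K=N^{o(1)}$ and $d=o(d^*)$. Remark 6.4 shows that the formula can fail there. The exponent in the polynomial running time depends on $\varepsilon$.

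### 1.7. Paper organization

Section 2 discusses earlier work, and Section 3 fixes the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 combines them, Section 7 evaluates the constants, and Section 8 concludes.

## 2. Related work

### 2.1. Compressive sensing and group testing

In Bernoulli group testing, the threshold is the maximum of an entropy term and a term caused by single items [2, 3]. Our formula has the same shape. We also follow Scarlett and Cevher [2] in sorting candidates by their overlap with the truth and thresholding a likelihood. Niles-Weed and Zadik [4] give conditions under which approximate recovery through a noiseless channel with a fixed output alphabet occurs at the ratio of signal entropy to observation entropy. Efficient recovery at a sharp threshold was recently obtained for threshold group testing [5], which has a different observation model.

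### 2.2. Finite-field sparse recovery and coding theory

For matrices with uniform entries in $\mathbb F_q$, the counting bound is sharp [6, 7]. Sparse matrices with uniform nonzero coefficients are studied in [7] through a numerically evaluated union bound, and in [8] for stationary sources. Chung et al. [9] obtain order-optimal bounds for recovering dense binary vectors from parity queries of limited size.

The entropy argument behind the first term of $M^\star$ is Gallager's bound for parity checks of fixed weight [10]. Mazumdar and Pal [11] study the corresponding source-coding problem.

### 2.3. Techniques and decoders

Our strong converse uses the blowing-up idea [12]. The achievability proof uses Odlyzko's subspace bound [13], submodularity of the entropy of sums [14], and a hypergeometric-to-binomial density bound of the kind studied in [15]. The designed matrices combine Gallager's random partitions [10], Forney's concatenation principle [16], and iterative expander decoding [17, 18]. We prove the forms of these tools that we need.

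### 2.4. Positioning of the present work

To our knowledge, no sharp threshold was previously known for binary pools of prescribed size over general finite fields at sublinear sparsity.

**Table 1.** Comparison with the closest results.

| | [6, 7] | [1] | This work |
|---|---|---|---|
| Coefficients | Uniform in $\mathbb F_q$ | Binary | Binary |
| Row weights at which bounds are matched | Dense | $d^*$ | All in Assumption 3.4 |
| Uniformity of pooled sums | Exact | Assumed | Not needed |
| Ratio of the bounds | $1$ | Tends to $2$ as $q\to\infty$ | $1$ |
| Optimum over matrices of row weight $d$ | No | No | Yes, in regime (B) below |

## 3. System model and problem formulation

### 3.1. Definitions of the algebraic model

Entropies are in nats. We write $\mathbf A_V$ for the submatrix with column set $V$, and "w.h.p." means with probability tending to one. Throughout,
$$n=\ln(N/K),\qquad Q=\ln q,\qquad p=d/N,\qquad \lambda=Kp,\qquad D=Mp .$$
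Thus $D$ is the average column weight.

**Definition 3.1** (Threshold functionals). Let
$$\beta_q(\lambda)=\Big(1-\frac1q\Big)\big(1-e^{-\lambda q/(q-1)}\big),\qquad h_q(\lambda)=\beta_q\ln\frac{q-1}{\beta_q}+(1-\beta_q)\ln\frac1{1-\beta_q},$$
and
$$M_{\rm inf}=\frac{K(n+Q)}{h_q(\lambda)},\qquad M_{\rm cov}=\frac Nd\ln K,\qquad M^\star=\max\{M_{\rm inf},M_{\rm cov}\}.$$

The function $h_q$ is increasing, and $\beta_qQ\le h_q\le Q$. In particular, $M_{\rm inf}\ge K$.

### 3.2. Statistical and structural assumptions

**Assumption 3.2** (Prior). The vector $\mathbf x$ is uniform among the vectors of weight exactly $K$ in $\mathbb F_q^N$, and it is independent of $\mathbf A$. Its support is denoted by $S$. The prime power $q$ and the integers $K,d$ may depend on $N$, with $K\to\infty$, $K/N\to0$ and $1\le d\le N/2$.

**Assumption 3.3** (Independent rows). The rows of $\mathbf A$ are the indicator vectors of independent uniform $d$-subsets of $[N]$.

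**Assumption 3.4** (Regime). At least one of the following holds:

- (A) $\ln N=O(\ln K)$;
- (B) $Q=o(K)$ and $Q=O(\lambda)$.

Regime (A) places no further restriction on $q$ or $d$. In regime (B), the condition $Q=O(\lambda)$ means $d=\Omega(d^*)$, so (B) contains the whole setting of [1, Theorem 6.4]. Assumption 3.2 is always in force. Assumption 3.3 applies unless another matrix is specified.

### 3.3. Inference problem and MAP decoding

A *candidate* is a vector $\mathbf z$ of weight $K$. It is *consistent* if $\mathbf A\mathbf z=\mathbf y$. The posterior is uniform on the consistent candidates, and MAP decoding returns one of them. We write $P_e=\Pr(\hat{\mathbf x}\ne\mathbf x)$.

Let $\widetilde\Pr$ denote the law under which the entries of $\mathbf A$ are independent Bernoulli$(p)$ variables.

**Lemma 3.5** (Comparison with independent entries). *If an event $\mathcal E$ depends only on $w<N$ specified columns, then $\Pr(\mathcal E)\le(1-w/N)^{-M}\,\widetilde\Pr(\mathcal E)$. For $w\le2K$, the factor is $e^{o(M)}$.*

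*Proof.* Consider one row and a feasible pattern with $j$ ones on the $w$ columns. The ratio of its two probabilities is
$$\frac{\prod_{0\le a<j}(1-a/d)\ \prod_{0\le b<w-j}(1-b/(N-d))}{\prod_{0\le i<w}(1-i/N)}.$$
Sort the $w$ numbers $a/d$ and $b/(N-d)$ as $s_0\le\dots\le s_{w-1}$. At most $sN+2$ of them are at most $s$, so $s_i\ge(i-1)/N$. The ratio is therefore at most $(1-(w-1)/N)^{-1}$. Now multiply over the rows. □

## 4. Information-theoretic lower bound

### 4.1. Auxiliary lemmas

**Lemma 4.1** (Entropy of one observation). *Uniformly over $\mathbf a\in\mathbb F_q^N$ of weight at most $d$, we have $H(\mathbf a\cdot\mathbf x)\le(1+o(1))h_q(\lambda)$.*

*Proof.* Since $h_q$ is increasing and the sequence $d$ is arbitrary, it suffices to treat weight exactly $d$. All nonzero values of $\mathbf a\cdot\mathbf x$ are equally likely, so its law is determined by $\beta=\Pr(\mathbf a\cdot\mathbf x\neq0)$.

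Let $Z=|S\cap\operatorname{supp}\mathbf a|$. By induction on $j$, a sum of $j$ independent uniform nonzero elements is nonzero with probability $(1-1/q)(1-(-1/(q-1))^j)$. By Lemma 3.5 for one row, $Z$ is within total variation distance $K/N$ of $\mathrm{Bin}(K,p)$. Hence
$$\beta=\Big(1-\frac1q\Big)\Big(1-\Big(1-\frac{pq}{q-1}\Big)^K\Big)+O(K/N)=\beta_q(\lambda)+o(1).$$
If $\lambda$ is bounded away from zero, the entropy is $h_q(\lambda)+o(Q)$, and $h_q(\lambda)=\Omega(Q)$. If $\lambda\to0$, then $\lambda(1-\lambda)\le\Pr(Z=1)\le\beta\le\lambda$. In this case both entropies are $(1+o(1))\lambda\ln((q-1)/\lambda)$. Every subsequence has a further subsequence of one of these two kinds. □

**Lemma 4.2** (Distance to a large set). *If $\Pr(\mathbf x\in G)\ge\delta$, the expected Hamming distance from $\mathbf x$ to $G$ is at most $2\sqrt{K/\delta}$.*

*Proof.* Let $f$ be this distance. Expose the $K$ position–value pairs of $\mathbf x$ in random order. Two outcomes $(i,v)$ and $(i',v')$ of the next pair can be coupled by transposing $i$ and $i'$ in all later pairs. The completed vectors then differ in at most two coordinates. The Doob martingale of $f$ thus has increments bounded by $2$, and $\operatorname{Var}f\le4K$. Since $f=0$ on $G$, we also have $\delta(\mathbb Ef)^2\le\operatorname{Var}f$. □

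### 4.2. Main result: lower bound on the number of observations

**Theorem 4.3** (Strong converse). *Fix $\varepsilon\in(0,1)$. Every decoder has $P_e\to1$ in each of the following cases.*

*(a) $M\le(1-\varepsilon)M_{\rm inf}$, and $\mathbf A$ is any matrix over $\mathbb F_q$, possibly random, whose rows have weight at most $d$.*

*(b) $M\le(1-\varepsilon)M^\star$, and $\mathbf A$ satisfies Assumption 3.3.*

*Proof.* (a) Suppose that the success probability is at least $\delta>0$ along a subsequence. By averaging, we may take the matrix and the decoder to be deterministic. Let $G$ be the set of correctly decoded vectors. Then $\mathbf A$ is injective on $G$.

Write $\mathbf x=\mathbf x'+\mathbf u$, where $\mathbf x'$ is a nearest point of $G$. The pair $(\mathbf y,\mathbf u)$ determines $\mathbf A\mathbf x'$, and hence $\mathbf x$. There are at most $(Nq)^k$ vectors of weight $k$, so Lemma 4.2 gives
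$$H(\mathbf u)\le\ln(2K+1)+2\sqrt{K/\delta}\,\ln(Nq)=o(K(n+Q)).$$
By Lemma 4.1,
$$K(n+Q-\ln2)\le H(\mathbf x)\le H(\mathbf y)+H(\mathbf u)\le(1+o(1))Mh_q(\lambda)+o(K(n+Q)).$$
This contradicts the bound on $M$.

(b) By (a), we may assume that $M_{\rm cov}\ge M_{\rm inf}\ge K$. Then $p\le(\ln K)/K\to0$ and $D\le(1-\varepsilon)\ln K$. A given column is zero with probability $(1-p)^M\ge K^{-1+\varepsilon-o(1)}$. Two given columns are both zero with probability at most $(1-p)^{2M}$.

By Chebyshev's inequality, the numbers of zero columns inside and outside $S$ both tend to infinity in probability. Moving a nonzero entry from a zero column in $S$ to a zero column outside $S$ preserves $\mathbf y$. The number of consistent candidates therefore tends to infinity in probability, and $P_e\to1$. □

## 5. Upper bound via MAP decoding

### 5.1. Error event and auxiliary lemmas

**Definition 5.1** (Error parameters). For a candidate $\mathbf z\ne\mathbf x$ with support $T$, let
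$$R=S\setminus T,\qquad U=T\setminus S,\qquad W=\{i\in S:z_i\ne x_i\}.$$
Put $\ell=|R|=|U|$ and $t=|W|$. Then $t\ge\max\{\ell,1\}$, and $\mathbf x-\mathbf z$ has support $W\cup U$.

We divide the candidates into three classes according to $t$ and $\ell$. In none of them do we take a union bound over the values of $\mathbf z$. This is what allows $q$ to be arbitrarily large.

In this subsection, $\varepsilon\in(0,1]$ and $C_0$ are constants, and we assume
$$M\ge(1+\varepsilon)M_{\rm inf},\qquad n\le C_0D,\qquad \min\{n,Q\}=o(K).\tag{5.1}$$
It follows that $D\to\infty$, $\lambda\le D$ and $M-K\ge\varepsilon M/2$. Moreover, $M-K\ge\varepsilon K+(1+\varepsilon)Kn/h_q(\lambda)$. Setting $\gamma=Kn/(M-K)$ and $C_1=2C_0/\varepsilon$, we obtain
$$\gamma\le\frac{h_q(\lambda)}{1+\varepsilon},\qquad\gamma\le C_1\lambda,\qquad\gamma\le\min\{Q,n/\varepsilon\}=o(K).\tag{5.2}$$
We repeatedly use $\binom N\ell\le e^{\ell n}(eK/\ell)^\ell$.

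**Lemma 5.2** (Single-row estimates). *Let $\mathbf a$ have independent Bernoulli$(p)$ entries, with $p\le1/2$.*

*(i) If $\mathbf u$ has weight $k$, then $\mathbf a\cdot\mathbf u=0$ with probability at most $(1+e^{-2kp})/2$.*

*(ii) The vector $\mathbf a$ annihilates a given $k$-dimensional subspace with probability at most $(1-p)^k$.*

*Proof.* (i) Write $a_i=a_i'a_i''$, with independent Bernoulli$(2p)$ and Bernoulli$(1/2)$ factors. With probability at least $1-e^{-2kp}$, some $i\in\operatorname{supp}\mathbf u$ has $a_i'=1$. Given all other variables, at most one value of $a_i''$ then gives the sum zero.

(ii) Take a basis in reduced echelon form. Given the non-pivot entries of $\mathbf a$, each of the $k$ pivot entries must take a prescribed value. □

**Lemma 5.3** (Many wrong values, few wrong positions). *For every $\tau>0$ there is $\eta\in(0,1)$ such that, w.h.p., no consistent candidate has $t>\tau/p$ and $\ell n\le\eta M$.*

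*Proof.* Put $\sigma=(1-e^{-2\tau})/2$, $\zeta=\varepsilon/7$ and $\eta=\sigma\zeta/2$. Fix $S$ and $U$, and let $V=S\cup U$. For large $N$,
$$|V|\le K+\eta M/n\le(1-\varepsilon/3)M.$$
Let $L_m$ be the kernel of the first $m$ rows of $\mathbf A_V$. A candidate as in the statement gives a vector of weight greater than $\tau/p$ in $L_M$, and hence in every $L_m$. We bound the probability of this event under $\widetilde\Pr$.

Call row $m$ *idle* if $L_m=L_{m-1}$. Let $m_0=M-\lceil\zeta M\rceil$ and $k_0=M/\sqrt D=o(M)$.

Suppose that $\dim L_{m_0}\ge k_0$. Then at least $m_0-|V|\ge\zeta M$ rows are idle while the dimension is at least $k_0$. By Lemma 5.2(ii), each such row is idle with conditional probability at most $e^{-\sqrt D}$. A union bound over the set of these rows gives probability at most $2^Me^{-\zeta M\sqrt D}$.

Suppose instead that $\dim L_{m_0}<k_0$. Then fewer than $k_0$ of the last $\lceil\zeta M\rceil$ rows are not idle, and there are $e^{o(M)}$ choices for them. While the kernel contains a vector of weight greater than $\tau/p$, Lemma 5.2(i) bounds the conditional probability of an idle row by $1-\sigma$. This case has probability at most $e^{o(M)}(1-\sigma)^{\zeta M-k_0}$.

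By Lemma 3.5, each $U$ contributes at most $e^{-\sigma\zeta M+o(M)}$ under $\Pr$. Since $\ell\le\eta M/n=o(M)$, there are at most $e^{\eta M+o(M)}$ sets $U$. The total tends to zero. □

For fixed $\mathbf x$ and $R\subseteq S$, let $P_R$ be the law of $\sum_{i\in R}a_ix_i$, where the $a_i$ are independent Bernoulli$(p)$ variables. The next lemma replaces the uniformity assumption of [1]. It applies to all sufficiently large $R$ simultaneously, including sets on which $\mathbf x$ is constant.

**Lemma 5.4** (Spread of partial pooled sums). *Fix $\eta\in(0,1)$. Suppose either that $q\to\infty$, or that $q$ is constant and $\lambda$ converges in $[0,\infty]$. There are constants $s\in(0,1]$ and $c>0$ for which the following holds w.h.p. over $\mathbf x$. For all $R\subseteq S$ whose size $\ell$ satisfies $g:=\gamma\ell/K>\eta$,*
$$\Gamma(R):=e^{sg}\sum_{b\in\mathbb F_q}P_R(b)^{1+s}\le1-c.\tag{5.3}$$
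*If $q\to\infty$, then also $\Gamma(R)\le e^{-\ell p/16}+o(1)$, uniformly over these $R$.*

*Proof.* By (5.2),
$$\eta<g\le C_1\ell p.\tag{5.4}$$
In particular, there is nothing to prove if $\lambda\to0$.

*Case 1: $q$ is constant.* Put $f(R)=H(P_R)$. For $i\notin R$,
$$f(R\cup\{i\})-f(R)=I\Big(a_i;\sum_{j\in R\cup\{i\}}a_jx_j\Big).$$
This increment is nonnegative. By data processing, it does not increase when $R$ grows.

W.h.p., there is a set $S_0\subseteq S$ of size $(1-o(1))K$ on which each nonzero value occurs the same number $k$ of times. For $i\in S_0$, let $\Delta_i=f(S_0\cap[i])-f(S_0\cap[i-1])$. The decreasing increments give $f(R)\ge\sum_{i\in R}\Delta_i$ for every $R\subseteq S_0$.

Consider the permutations $\pi$ of $S_0$ for which $x_{\pi(i)}/x_i$ does not depend on $i$. They form a transitive group, and $f(\pi R)=f(R)$. Averaging the last inequality over this group yields
$$f(R)\ge\frac{|R|}{|S_0|}f(S_0)\qquad(R\subseteq S_0).\tag{5.5}$$

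The Fourier coefficient of $P_{S_0}$ at a nontrivial additive character $\chi$ is $\prod_{v\ne0}(1-p+p\chi(v))^k$. If $\lambda\to\lambda_0<\infty$, it tends to $e^{-\lambda_0q/(q-1)}$. If $\lambda\to\infty$, it tends to zero, since $|1-p+p\chi(v)|\le1-\Omega(p)$ when $\chi(v)\ne1$. Fourier inversion gives $f(S_0)=h_q(\lambda)+o(1)$.

For general $R$, apply (5.5) to $R\cap S_0$ and use (5.2):
$$f(R)\ge(\ell/K)h_q(\lambda)-o(1)\ge g+\varepsilon\eta-o(1).$$
The inequalities $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $v\ln^2v\le1$ for $v\in(0,1]$ imply
$$\sum_bP_R(b)^{1+s}\le e^{-sf(R)+s^2q}.$$
With $s=\varepsilon\eta/(4q)$, we obtain $\Gamma(R)\le e^{-s\varepsilon\eta/2}$ for large $N$.

*Case 2: $q\to\infty$.* Two distinct subsets of $S$ have equal $\mathbf x$-sums with probability at most $1/(q-1)$. By Markov's inequality, the following holds with probability at least $1-1/Q$. For every $j\ge1$, the number of ordered pairs of distinct $j$-subsets with equal sums is at most
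$$2^jQ\binom Kj^2\Big/(q-1).\tag{5.6}$$
Fix such an $\mathbf x$. Put
$$\alpha=\ell/K,\qquad \kappa=\min\Big\{\frac1{2C_1},\frac\varepsilon{24}\Big\},\qquad s=\min\Big\{1,\frac1{16C_1}\Big\},\qquad j=1+\lfloor\kappa g\rfloor .$$
We have $\kappa g\le j\le(\kappa+1/\eta)g$ and $\ell/g=K/\gamma\to\infty$. Thus $\ell/j\to\infty$ uniformly.

Let $R'\subseteq R$ have size at least $\ell/4$, and let $P'$ be the law of the sum over a uniform $j$-subset of $R'$. By (5.6),
$$\sum_bP'(b)^2\le\Big(\frac{4j}\ell\Big)^j+\frac Q{q-1}\Big(\frac{32e^2}{\alpha^2}\Big)^j.$$
After multiplication by $e^g$, the first term is at most $(4e^{1/\kappa}j/\ell)^j=o(1)$.

For the second term, note that $1/\alpha\le Q/\eta$, that $j\le1+\kappa\alpha Q$, and that $\alpha\ln(32e^2/\alpha^2)\le6$. The logarithm of this term is therefore at most $-(1-6\kappa)Q+O(\ln Q)$. Since $6\kappa\le\varepsilon/4$ and $g\le(1-\varepsilon/2)Q$, we conclude that, uniformly,
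$$\sum_bP'(b)^2=o(e^{-g}).\tag{5.7}$$

Let $Z=\sum_{i\in R}a_i$. By (5.4), $j-1\le\ell p/2$. The Chernoff and Hoeffding bounds give
$$\Pr(Z<j)\le e^{-\ell p/8},\qquad \Pr(Z>3\ell/4)\le e^{-\ell/8}.$$
For any other value of $Z$, reveal $Z-j$ of the selected indices, chosen at random. The remaining selected indices form a uniform $j$-subset of a set $R'$ as above. The conditional law of the sum is then a translate of $P'$.

The functional $P\mapsto\sum_bP(b)^{1+s}$ is convex and at most $1$. By Jensen's inequality, it is also at most $(\sum_bP(b)^2)^s$. Hence (5.7) gives
$$\sum_bP_R(b)^{1+s}\le e^{-\ell p/8}+e^{-\ell/8}+o(e^{-sg}).$$
Finally, $sg\le\ell p/16$ and $\ell\to\infty$, so $\Gamma(R)\le e^{-\ell p/16}+o(1)$. By (5.4), this implies (5.3). □

**Lemma 5.5** (Many wrong positions). *For every $\eta\in(0,1)$, w.h.p. no consistent candidate has $\ell n>\eta M$.*

*Proof.* By passing to subsequences, we may assume that Lemma 5.4 applies. Fix an $\mathbf x$ satisfying its conclusion. Fix also $R\subseteq S$ with $\ell n>\eta M$. Then $g=\ell n/(M-K)>\eta$. Put
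$$\mathbf b=\mathbf A_R\mathbf x_R,\qquad\Gamma=\Gamma(R),\qquad\xi=e^{-\ell n}\,\Gamma^{(M-K)/2}.$$
If a consistent candidate has support $T=(S\setminus R)\cup U$, then $\mathbf b$ lies in the column span of $\mathbf A_T$.

As a function of $\mathbf A_{S\setminus R}$, choose a set $I_0$ of $K-\ell$ row indices that contains a row basis of that matrix. Adding $\ell$ columns raises the rank by at most $\ell$. As a function of $\mathbf A_T$, we can therefore choose $I_U\supseteq I_0$ of size $K$ that contains a row basis of $\mathbf A_T$. A vector in the column span of $\mathbf A_T$ is determined by its coordinates in $I_U$.

Write $\Pi(I)=\prod_{m\notin I}P_R(b_m)$. A consistent candidate with these sets $R$ and $U$ forces one of the following events:

- $\mathcal E_R$: some $I\supseteq I_0$ of size $K$ has $\Pi(I)>\xi$;
- $\mathcal E_{R,U}$: the vector $\mathbf b$ lies in the column span of $\mathbf A_T$, and $\Pi(I_U)\le\xi$.

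Under $\widetilde\Pr$, the coordinates of $\mathbf b$ are independent with law $P_R$, and they are independent of $\mathbf A_T$. Condition on $\mathbf A_{S\setminus R}$ and apply Markov's inequality to $\Pi(I)^s$. This gives
$$\widetilde\Pr(\mathcal E_R)\le\binom M\ell\xi^{-s}\big(e^{-sg}\Gamma\big)^{M-K}\le\binom M\ell\Gamma^{(M-K)/2}.$$
Next, condition on $\mathbf A_T$ and on the coordinates of $\mathbf b$ in $I_U$. At most one completion of $\mathbf b$ lies in the column span, and its conditional probability is its value of $\Pi(I_U)$. Hence $\widetilde\Pr(\mathcal E_{R,U})\le\xi$.

Each of these events depends on at most $2K$ columns. Apply Lemma 3.5 to each, and sum over all $R$ and $U$ of size $\ell$. The result is at most
$$e^{o(M)}\Big(\frac{eM}\ell\Big)^{2\ell}\max_{|R|=\ell}\Gamma(R)^{\varepsilon M/4}.\tag{5.8}$$
By (5.3), there is a constant $\delta>0$ such that (5.8) is $e^{-\Omega(M)}$ uniformly for $\ell\le\delta M$.

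If $q$ is constant, then $M/K\ge n/Q\to\infty$, so no other $\ell$ occurs. If $q\to\infty$ and $\ell>\delta M$, then $\ell p>\delta D\to\infty$. Lemma 5.4 then gives $\Gamma(R)=o(1)$, while $(eM/\ell)^{2\ell}\le e^{2M}$. Thus (5.8) is again $e^{-\Omega(M)}$. Summing over $\ell$ completes the proof. □

Lemmas 5.3 and 5.5 show that (5.1) alone gives approximate recovery:
$$\text{for every fixed }\tau>0,\text{ w.h.p. all consistent candidates }\mathbf z\ne\mathbf x\text{ have }t\le\tau/p.\tag{5.9}$$
The remaining candidates are responsible for the coverage term.

**Lemma 5.6** (Nearby candidates). *If also $D\ge(1+\varepsilon)\ln K$, then there is $\tau>0$ such that, w.h.p., no consistent candidate has $1\le t\le\tau/p$.*

*Proof.* Choose $c\in(0,1/2)$ so small that
$$(1+\varepsilon)\big((1-c)^2-c\ln(1/c)\big)\ge1+\varepsilon/2.$$
Then choose $\tau\le c$ with $c\ln(1/(2\tau))>C_0$.

Fix $W\subseteq S$ of size $t\le\tau/p$, and let $X_W$ count the rows that meet $W$ exactly once. Each row does so with probability at least $tp(1-tp)\ge(1-c)tp$. Therefore
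$$\Pr(X_W\le ctD)\le c^{-ctD}\,\mathbb E\,c^{X_W}\le e^{-tD((1-c)^2-c\ln(1/c))}\le K^{-(1+\varepsilon/2)t}.$$
There are at most $K^t$ such sets. Thus, w.h.p., $X_W>ctD$ for all of them and all $1\le t\le\tau/p$. Condition on a matrix $\mathbf A_S$ with this property.

For a consistent candidate, every row counted by $X_W$ must meet $U$. Enlarge $U$ to a $t$-subset of $[N]\setminus S$. Given $\mathbf A_S$, the rows are independent, and each meets this subset with probability at most $td/(N-K)\le2tp$. The failure probability is at most
$$\sum_{1\le t\le\min\{K,\tau/p\}}\binom Kt\binom Nt(2tp)^{ctD}\le\sum_{t\ge1}\Big[e^{C_0D}(2eD)^2(2\tau)^{cD-2}\Big]^t.$$
Here we used $eK/t\le2eD/(2tp)$. The bracket tends to zero by the choice of $\tau$. □

### 5.2. Main result: upper bound

**Theorem 5.7** (Achievability for independent rows). *Under Assumptions 3.2–3.4, fix $\varepsilon>0$ and let $M\ge(1+\varepsilon)M^\star$. Then w.h.p. $\mathbf x$ is the only consistent candidate. In particular, MAP decoding has $P_e\to0$.*

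*Proof.* We may assume $\varepsilon\le1$. We have $D\ge(1+\varepsilon)\ln K$. In regime (A), $n=O(\ln K)$, so $n=O(D)$ and $n=o(K)$. In regime (B), $Q=o(K)$ and
$$D\ge pM_{\rm inf}\ge\lambda n/Q=\Omega(n).\tag{5.10}$$
Thus (5.1) holds in both regimes. Apply (5.9) with the constant $\tau$ of Lemma 5.6. □

### 5.3. Optimal matrices and polynomial-time decoding

**Lemma 5.8** (Correction matrix). *Under (5.1), there are a constant $\tau_0=\tau_0(\varepsilon,C_0)>0$ and a random binary matrix $\mathbf A'$ with at most $2\varepsilon M$ rows, each of weight $d$, with the following property. W.h.p., every $\mathbf u$ of weight at most $\tau_0/p$ can be recovered from $\mathbf A'\mathbf u$ with a number of field operations polynomial in the size of $\mathbf A'$.*

*Proof.* Use $D'=\lceil\varepsilon D\rceil$ independent layers. In each layer, arrange the members at random on a cycle, and take $\lceil N/d\rceil$ consecutive arcs of length $d$ as pools. Each member lies in one or two pools of the layer. For large $N$, there are at most $3D'/(2p)\le2\varepsilon M$ rows.

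For $E\subseteq[N]$, call $i\in E$ *crowded* in a layer if it shares a pool with another member of $E$. We claim that, w.h.p., every $E$ of size $k\le2\tau_0/p$ has at most $kD'/10$ crowded member–layer pairs.

Expose the positions of the members of $E$ one at a time. Call a member *late* if it shares a pool with an earlier one. This has conditional probability at most $2dk/(N-k)\le4kp$. A crowded member that is not late is the first member of some pool containing a late member. The number of crowded pairs is therefore at most three times the number of late pairs.

Since $d=\lambda e^n\le De^{C_0D}$, the claim fails with probability at most
$$\sum_{1\le k\le2\tau_0/p}\binom Nk2^{kD'}(4kp)^{kD'/30}\le\sum_{k\ge1}\Big[4eD\,e^{C_0D}\,2^{D'}(8\tau_0)^{D'/30-1}\Big]^k.$$
This tends to zero if $\tau_0$ is small enough.

To estimate $u_i$, select in each layer one pool containing $i$. Take the strict majority of the $D'$ observed values, or zero if there is no strict majority. Let $E=\operatorname{supp}\mathbf u\neq\emptyset$, and let $F$ be the set of wrongly estimated coordinates. Each $i\in F$ shares a pool with $E\setminus\{i\}$ in at least $D'/2$ layers.

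Suppose that $|F|\ge|E|/2$, and choose $F'\subseteq F$ of size $\lceil|E|/2\rceil$. The set $E\cup F'$ has size at most $\min\{2|E|,3|F'|\}$. It has at least $|E\cup F'|D'/6$ crowded pairs, which contradicts the claim. Subtracting the estimate therefore at least halves the weight of the unknown vector. After $O(\ln N)$ rounds, the residual is zero. □

**Theorem 5.9** (Achievability for designed matrices). *In regime (B), for every fixed $\varepsilon>0$, there is a random binary matrix with row weight $d$ and at most $(1+\varepsilon)M_{\rm inf}$ rows for which $P_e\to0$.*

*If $q$ is fixed and $\lambda\to\lambda_0\in(0,\infty)$, such a matrix can be sampled and decoded in time $N^{O(1)}$. The exponent depends on $\varepsilon$, $q$ and $\lambda_0$.*

*Proof.* It suffices to use $(1+O(\varepsilon))M_{\rm inf}$ rows, with $\varepsilon\le1$. Let $M=\lceil(1+\varepsilon)M_{\rm inf}\rceil$. By (5.10), condition (5.1) holds.

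Take $M$ independent rows and append $\mathbf A'$. Choose any candidate $\mathbf z$ consistent with the independent rows. By (5.9) with $\tau=\tau_0/2$, w.h.p. $\mathbf x-\mathbf z$ has weight at most $\tau_0/p$. Lemma 5.8 recovers this difference from $\mathbf A'\mathbf x-\mathbf A'\mathbf z$. This proves the first assertion.

For the second assertion, we keep $\mathbf A'$ and obtain $\mathbf z$ in another way. Put $\delta=\min\{1/4,\tau_0/(26\lambda_0)\}$, and let $\mu$ be a large constant integer. Divide $[N]$ into $J=\lfloor K/\mu\rfloor$ blocks whose sizes differ by at most one. Within each block, draw
$$m=\lceil(1+\varepsilon)\mu n/h_q(\lambda_0)\rceil$$
independent uniform pools of size $d$, followed by $\lceil\varepsilon m\rceil$ further such pools for verification. This uses $(1+O(\varepsilon))M_{\rm inf}$ rows. Call a weight $k$ *typical* if $|k-\mu|\le\mu^{2/3}$.

We claim that the following holds for every sufficiently large $\mu$ and then all large $N$. Given that a block has typical weight $k$, its state vector is the only weight-$k$ solution of its first $m$ equations with probability at least $1-\delta$.

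If not, choose counterexamples with $\mu\to\infty$, taking $N$ so large that $n\ge\mu$ and the block size $N_0$ is $(1+o(1))\mu N/K$. The parameters $(N_0,k,q,d)$ then lie in regime (B), with $kd/N_0\to\lambda_0$. Their entropy term is $(1+o(1))\mu n/h_q(\lambda_0)$, and their coverage term is $O(\mu\ln\mu)=o(\mu n)$. This contradicts Theorem 5.7.

In each block, the decoder searches exhaustively through all typical weights. For each weight, it lists the solution of the first $m$ equations if that solution is unique. It returns a listed vector that satisfies the verification equations, or zero if there is none. The total time is $N^{O(\mu)}$, and each output has weight at most $2\mu$.

In a block of typical weight, a wrong listed vector differs from the truth on between $1$ and $4\mu$ coordinates. A verification pool meets this set exactly once with probability bounded below by a positive constant. The list has bounded size and $m\to\infty$, so the block is decoded correctly with probability at least $1-2\delta$. The blocks are independent given their weights. Thus, w.h.p., at most $3\delta J$ typical blocks fail, and they leave at most $12\delta K$ wrong coordinates.

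The weights of any two blocks converge jointly to independent copies of $Y\sim\mathrm{Poisson}(\mu)$. By Chebyshev's inequality, the proportion of blocks of each typical weight converges in probability to its Poisson mass. The total weight is $K=(1+o(1))J\mu$. By subtraction, the atypical blocks w.h.p. leave at most
$$J\big(\mathbb E[(Y+2\mu)\mathbf 1\{|Y-\mu|>\mu^{2/3}\}]+o(1)\big)\le\delta K$$
wrong coordinates, provided that $\mu$ is large.

Altogether, $\mathbf x-\mathbf z$ has weight at most $13\delta K\le\tau_0/p$. Lemma 5.8 completes the recovery. □

## 6. Saturation point of the row weight and gap analysis

### 6.1. Saturation point

Let $M_{\rm cnt}=K\log_q(qN/K)$. To leading order, this is the counting bound, which dense uniform matrices attain [6, 7].

**Proposition 6.1** (Saturation for independent rows). *We have $M^\star=(1+o(1))M_{\rm cnt}$ if and only if*
$$\frac{Kd}N\to\infty\qquad\text{and}\qquad d\ge(1-o(1))\,d_{\rm sat},\quad\text{where }\ d_{\rm sat}=\frac NK\cdot\frac{\ln q\,\ln K}{\ln(qN/K)}.$$

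*Proof.* We have $M_{\rm cov}/M_{\rm cnt}=d_{\rm sat}/d$ and $M_{\rm inf}/M_{\rm cnt}=Q/h_q(\lambda)\ge1$. If $\lambda\to\infty$, then $h_q(\lambda)/Q\to1$. If $\lambda\to\lambda_0<\infty$ along a subsequence, this ratio tends to $h_q(\lambda_0)/Q<1$ for constant $q$, and to $1-e^{-\lambda_0}<1$ for $q\to\infty$. □

For example, let $K=\lfloor N^\theta\rfloor$ with $\theta\in(0,1)$, and let $q\to\infty$ with $q=N^{o(1)}$. Then $d_{\rm sat}\sim\frac{2\theta}{1-\theta}\,d^*$. The weight $d^*$ is therefore the saturation point only for $\theta=1/3$.

### 6.2. Exact match of the two bounds

**Theorem 6.2** (Exact sample complexity). *Suppose that Assumption 3.2 holds.*

*(i) In each of regimes (A) and (B), $M^\star$ is the sharp threshold for independent binary rows of weight $d$.*

*(ii) In regime (B), $M_{\rm inf}$ is the sharp threshold for the best binary matrix of row weight $d$. Allowing lighter rows or arbitrary coefficients in $\mathbb F_q$ does not lower it.*

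*(iii) Let $\ln q=o(K)$ and $d=\lceil d^*\rceil$, and put $c_q=\ln q\,/\,h_q(\tfrac12\ln q)$. The sharp thresholds in (i) and (ii) are, respectively,*
$$K\max\{c_q\log_q(qN/K),\ 2\log_qK\}\qquad\text{and}\qquad c_qK\log_q(qN/K).$$
*Moreover, $c_q\to1$ as $q\to\infty$. For fixed $q$, the second threshold is attained within any fixed factor $1+\varepsilon$ in polynomial time.*

*Proof.* Part (i) follows from Theorems 4.3(b) and 5.7. Part (ii) follows from Theorems 4.3(a) and 5.9. In (iii), we have $d=o(N)$ and $\lambda=Q/2+o(1)$. Thus regime (B) holds, and $h_q(\lambda)\sim h_q(Q/2)$. Substitution in Definition 3.1 gives the two formulas. The limit of $c_q$ follows from $\beta_qQ\le h_q\le Q$, and the last statement follows from Theorem 5.9. □

**Remark 6.3** (Relation to [1]). For independent rows of weight $\lceil d^*\rceil$, the sample complexity has order $K\log_q(N/K)$ exactly when $\ln K+\ln q=O(\ln(N/K))$. If $q$ is fixed and $K=\lfloor N/\ln N\rfloor$, for instance, the threshold is $(2+o(1))K\log_qN$, whereas $K\log_q(N/K)\sim K\log_q\ln N$. The restriction to error weight $2K$ in [1, (5.7)] therefore does not give a sufficient condition in the whole regime stated there.

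The simplified lower functional [1, (6.1)] omits a binary entropy term that matters for fixed $q$. In Section 7 we accordingly compare with the full bound of [1, Theorem 4.3].

**Remark 6.4** (Assumption 3.4 cannot simply be dropped). Take $N=K2^K$, $d=2^K$ and $q=2^{\lceil\sqrt K\rceil}$. Then $\lambda=1$, $\ln q=o(K)$ and $M^\star=\Theta(K^{3/2})$.

If $M=O(M^\star)$, then $D=O(\sqrt K)$. All but $N/\ln K$ columns have weight at most $D\ln K$. There are only $e^{O(\sqrt K\ln^2K)}=o(N/K)$ binary columns of such weight. Hence all but $o(N)$ columns have at least $2K$ identical copies. W.h.p. some member of $S$ has such a column, which gives at least $K$ consistent candidates. Thus $P_e\to1$ at every constant multiple of $M^\star$.

## 7. Numerical evaluation of the analytical bounds

Table 2 evaluates the formulas at $d=\lceil d^*\rceil$ for fixed $q$. No simulation is involved. For $K=\lfloor N^\theta\rfloor$, the entropy term determines $M^\star$ to leading order exactly when $\theta\le\theta_q:=c_q/(2+c_q)$. Independent rows are asymptotically optimal in this range. For $\theta>\theta_q$, the matrices of Theorem 5.9 need fewer observations by a constant factor.

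**Table 2.** Leading coefficients of $K\log_q(N/K)$, and the crossover exponent $\theta_q$.

| $q$ | Lower bound [1, Theorem 4.3] | Exact optimum $c_q$ | Upper functional [1, (6.2)] | $\theta_q$ |
|---|---|---|---|---|
| 2 | 0.858 | 1.233 | 4.819 | 0.381 |
| 4 | 1.000 | 1.169 | 3.354 | 0.369 |
| 16 | 1.050 | 1.088 | 2.627 | 0.352 |
| 64 | 1.036 | 1.045 | 2.395 | 0.343 |
| $q\to\infty$ | 1 | 1 | 2 | 1/3 |

## 8. Conclusions

In regimes (A) and (B), recovery from independent pools has two obstructions at leading order. The observations must carry enough entropy, and every member with a nonzero state must lie in some pool. The larger of the two requirements is the sharp threshold. In regime (B), a better choice of pools removes the second obstruction, and the first is the exact optimum for the given row weight.

We leave open the threshold when $K=N^{o(1)}$ and $d=o(d^*)$, and the complexity of decoding independent pools near $M^\star$.
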